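# Root-n inference for averaging functionals in the random coefficients logit model: a sharp condition on covariate tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies when averages against the distribution of random coefficients (RCs) in the logit model can be estimated at the $n^{-1/2}$ rate. Covariates are exogenous, and the RC distribution is nonparametric on a known compact box. The normality theorem of Rafi (2024) rests on an eigenvalue condition that is shown here never to hold. I replace it with a primitive condition. One covariate has a non-zero non-random coefficient, and its joint density with the covariates carrying RCs is at least $e^{-\Psi(r)}$ at radius $r$, where $\int^\infty r^{-2}\log\Psi(r)\,dr<\infty$. A rank condition covers the remaining covariates. Under moment conditions, a studentized ridge plug-in estimator is then $\sqrt n$-asymptotically normal for the average of every non-constant real-analytic function of the RCs. This holds uniformly over all RC distributions on the box, including discrete ones. The condition is sharp. Under an exponential moment bound, if the corresponding tail integral diverges, as it does for bounded covariates, no estimator of a mean RC or a mean ratio of RCs is $\sqrt n$-consistent at all smooth densities.

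## 1 Introduction

Users of the random coefficients logit model mostly report averages against the distribution of tastes: mean coefficients, mean willingness to pay, choice probabilities and welfare changes. Rafi (2024) calls these *averaging functionals*. His Theorem 4.3 states that a sieve maximum likelihood plug-in estimator of such a functional is $\sqrt n$-asymptotically normal. It assumes a Lipschitz integrand, a Sobolev-smooth RC density, undersmoothing, and a sieve information matrix whose eigenvalues stay away from zero.

Section 2.3 shows that the last assumption fails in every design. It cannot simply be removed. With bounded covariates, no estimator of even the mean RC satisfies the conclusion of that theorem throughout its parameter space. The question is therefore for which designs and functionals the conclusion is true. This paper gives three answers, all for RCs in a known compact box and integrands satisfying moment and differentiability conditions.

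The first is a limit theorem (Theorem 4.1). Under an identification condition, one ridge estimator of the model gives asymptotically normal plug-in estimates, with consistent standard errors, for every functional whose integrand solves a certain integral equation. For the version of the estimator designed for bounded densities, solvability is also necessary for any $\sqrt n$-consistent estimator to exist (Theorem 4.3). That version is efficient when the density lies between known positive bounds.

The second, and the main contribution, is a primitive condition under which the identification condition holds and the equation is solvable for every real-analytic integrand (Theorem 4.2). It requires a non-zero non-random coefficient and a covariate density that does not decay too quickly. Non-degenerate Gaussian covariates qualify. Wald intervals for mean RCs, mean willingness to pay with a price coefficient bounded away from zero, and choice probabilities at a point then shrink at the parametric rate. Their coverage is asymptotically exact, uniformly over all RC distributions on the box.

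The third is a converse (Theorem 4.4). Let $X$ denote the covariates that carry RCs. Under an exponential moment bound, a mean RC is $\sqrt n$-estimable only if some non-random coefficient is non-zero and
$$
\int_1^\infty \frac{\log^+\log\{1/\Pr(|X|>r)\}}{r^2}\,dr<\infty. \tag{1}
$$
For covariate densities comparable to a decreasing radial function with faster than exponential decay, these two requirements are necessary and sufficient (Corollary 4.1).

### 1.1 Related literature

Fox et al. (2012) prove identification of the model. Fox et al. (2016) give convergence rates for the estimated RC distribution, and Li et al. (2026) do so for the estimated choice probability in the binary case. After Rafi (2024), the closest work on inference is Kong et al. (2026). They prove normality of a penalized fixed-grid plug-in estimator around a penalized pseudo-true value, under an active-set stability condition. Their intervals are conservative for the best grid approximation to the target. The results here are centered at the true value.

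The integral equation is the differentiability condition of van der Vaart (1991). Escanciano (2023) observed that it forces smoothness of the integrand, and deduced that distribution functions and quantiles of the RCs have infinite efficiency bounds. Theorem 4.4 carries his idea from smoothness to quasi-analyticity, which is what excludes integrands as smooth as polynomials. Gaillac and Gautier (2021) use quasi-analytic classes for the different purpose of identification. Integrating over a covariate with a non-random coefficient is the special regressor idea of Lewbel (2000), and Khan and Tamer (2010) show that tails govern attainable rates in such models. The integral in (1) is that of the log-log theorem of Levinson (1940), which suggested the criterion. I know of no earlier criterion of this kind for the RC logit model.

The analysis of the estimator uses the duality between ridge regression and balancing weights, as in Hirshberg et al. (2019) and Hirshberg and Wager (2021). The pilot estimator is a tournament in the manner of Le Cam (1973) and Birgé (2006). The sample splitting follows Schick (1986).

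### 1.2 Structure of the rest of the paper

Section 2 sets up the model and Section 3 defines the estimator. Section 4 states the results, and Section 5 concludes. Proofs for Section 4 are in the appendix.

## 2 Setup

### 2.1 The random coefficients logit model

The data are $n$ i.i.d. copies of $(Y,Z)$. The choice is $Y\in\{0,\dots,J\}$, and the covariates $Z=(W,X)$ have law $G$. Alternative $j$ has covariates $W_j\in\mathbb R^{d_W}$ and $X_j\in\mathbb R^{d}$. Only differences matter for choice, so I set $W_0=0$ and $X_0=0$. Variables that enter only the functional can be carried as extra coordinates of $Z$. Write $|w|=\max_j\|w_j\|_2$ and $|x|=\max_j\|x_j\|_2$. For unstacked vectors, $|\cdot|$ is the Euclidean norm. Define
$$
\kappa(y,z;\alpha,b)=\frac{\exp(w_y'\alpha+x_y'b)}{\sum_{j=0}^J\exp(w_j'\alpha+x_j'b)},\qquad
P_{\alpha,F}(y,z)=\int\kappa(y,z;\alpha,b)F(db),\qquad D_{\alpha,F}=\partial_\alpha P_{\alpha,F}.
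$$
The same notation is used when $F$ is a signed measure. The model is $\Pr(Y=y\mid Z)=P_{\alpha_0,F}(y,Z)$, where $F$ is the law of the RCs $\beta$. All of $\alpha_0$, $F$ and $G$ are unknown.

**Assumption 2.1.** $F$ is supported in a known box $\mathcal B=\prod_{l=1}^d[\underline\beta_l,\overline\beta_l]$ with non-empty interior. The vector $\alpha_0$ is interior to a known compact set $\mathcal A$, and $\mathbb E|W|^2<\infty$.

If $d_W=0$, terms in $\alpha$ are dropped and $\alpha_0$ counts as zero. Let $U$ be the uniform distribution on $\mathcal B$, and put
$$
\nu[q]=\mathbb E\sum_{y=0}^J q(y,Z),\qquad \|q\|_\circ^2=\nu\big[e^{-|w|-|x|}q^2\big].
$$

### 2.2 The averaging functional: definition and examples

For a known real function $t$, the target is
$$
\tau(F)=\int T(b)F(db),\qquad T(b)=\mathbb E\,t(Z;\alpha_0,b).
$$
Call $T$ *analytic* if it is real-analytic on a neighborhood of $\mathcal B$.

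**Example 2.1.** Moments of $\beta$ and components of $\alpha_0$ have analytic $T$. So does mean willingness to pay, $T(b)=b_k/b_l$ with $k\ne l$, provided that $b_l\neq0$ on $\mathcal B$.

**Example 2.2.** Choice probabilities and their derivatives at given covariate values have analytic $T$. So does compensating variation between given covariate values, if the price coefficient does not vanish. Elasticities are smooth functions of such functionals.

**Example 2.3.** Suppose $Z$ is non-degenerate Gaussian and $\alpha_0\ne0$. The vector $(W_j'\alpha_0+X_j'b)_{j=1}^J$ is then Gaussian, with mean and non-singular covariance that are polynomial in $b$. The expectation of any polynomially bounded function of it is analytic in $b$. Hence average marginal effects have analytic $T$. So does average compensating variation for a constant shift in covariates, if the price coefficient does not vanish.

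### 2.3 Some precursors to estimation

Rafi (2024) writes the RC density as $h_0^2$ and expands $h_0$ in orthonormal functions $\psi_1,\dots,\psi_{K_n}$. His Assumption C.1(i) bounds the smallest eigenvalue of the resulting information matrix $\mathcal I_n$ away from zero as $K_n\to\infty$.

**Proposition 2.1.** *For every $G$, $\alpha_0$, $h_0$ and orthonormal basis, $\lambda_{\min}(\mathcal I_n)\le4(J+1)/K_n$.*

*Proof.* Let $P_0$ be the true choice probability. The diagonal entry for $\psi_k$ is $4\nu[(\int\kappa h_0\psi_k\,db)^2/P_0]$. By Bessel's inequality and $\kappa^2\le\kappa$, these $K_n$ entries sum to at most $4\nu[\int\kappa^2h_0^2\,db/P_0]\le4(J+1)$. The smallest eigenvalue is at most the smallest diagonal entry. ∎

The estimator below needs no such bound. Fix a number $M\ge2$ and an integer $m$, and consider either of two cases.

- **Case A:** $m>d/2$, and $\mathcal F$ is the set of all distributions on $\mathcal B$.
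- **Case B:** $m=0$, and $\mathcal F$ is the set of distributions with $F\le MU$.

For large $M$, Case B contains the Sobolev class of Rafi (2024). In both cases $\mathcal F$ is convex and weakly compact.

Let $H^m$ be the Sobolev space on $\mathcal B$, with inner product $\langle h,f\rangle=\sum_{|\mathbf s|\le m}\int \partial^{\mathbf s}h\,\partial^{\mathbf s}f\,dU$ and norm $\|\cdot\|$. Write $h^\circ=h-\int h\,dU$. Each $F\in\mathcal F$ has a representer $f_F\in H^m$ satisfying $\int h\,dF=\langle h,f_F\rangle$. These representers are bounded in norm, by Sobolev embedding in Case A. For $h\in H^m$, the map $F\mapsto\int h\,dF$ is weakly continuous on $\mathcal F$. Let $\kappa_\alpha(y,z)\in H^m$ denote $\kappa(y,z;\alpha,\cdot)$.

**Assumption 2.2.**

(i) If $f\in H^m$ and $\langle\kappa_{\alpha_0},f\rangle=0$ $\nu$-a.e., then $f=0$.

(ii) If $P_{\alpha,F}=P_{\alpha_0,F'}$ $\nu$-a.e., with $\alpha\in\mathcal A$ and $F,F'\in\mathcal F$, then $\alpha=\alpha_0$.

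(iii) For $F\in\mathcal F$ and $a\ne0$, the function $a'D_{\alpha_0,F}$ is not a $\|\cdot\|_\circ$-limit of functions $P_{\alpha_0,\mu}$ with $\mu$ a finite signed measure on $\mathcal B$.

Part (iii) asks for positive information about the finite-dimensional parameter only. Theorem 4.2 verifies all three parts.

## 3 The plug-in estimator

Define the weights
$$
R_\alpha=(1+|x|)^{2m}P_{\alpha,U},\qquad Q_{\alpha,F}=\max\{P_{\alpha,F},\,R_\alpha/M\}.
$$
Split the sample into two folds of size $N=n/2$, taking $n$ even for simplicity. All minimizers are selected measurably.

**Step 1: pilot.** On one fold, let $\mathbf Y=(\mathbb I\{Y_i=y\})_{i,y}$. Let $\mathcal C_\alpha$ be the compact convex set of arrays $(P_{\alpha,F}(y,Z_i))_{i,y}$ with $F\in\mathcal F$. Take a maximal $N^{-1/2}$-separated grid in $\mathcal A$. For each pair of grid points $\alpha,\alpha'$, fix a closest pair $p\in\mathcal C_\alpha$, $p'\in\mathcal C_{\alpha'}$. Say that $\alpha'$ *beats* $\alpha$ if $|\mathbf Y-p'|\le|\mathbf Y-p|$. Let $\Delta(\alpha)$ be the largest distance from $\alpha$ to a point that beats it, or zero if there is none. Let $\tilde\alpha$ minimize $\Delta$, and let $\tilde F\in\mathcal F$ give the point of $\mathcal C_{\tilde\alpha}$ closest to $\mathbf Y$. Below, $\tilde P,\tilde D,\tilde Q$ are evaluated at $(\tilde\alpha,\tilde F)$.

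**Step 2: ridge regression.** On the other fold $I$, minimize
$$
\sum_{i\in I}\sum_y\frac{\big(\mathbb I\{Y_i=y\}-\langle\kappa_{\tilde\alpha}(y,Z_i),f\rangle-a'\tilde D(y,Z_i)\big)^2}{\tilde Q(y,Z_i)}+|a|^2+\|f\|^2 \tag{2}
$$
over $a\in\mathbb R^{d_W}$ and $f\in H^m$ with $\int f\,dU=1$. This reduces to a linear system of order $N(J+1)$. Record $(\tilde\alpha+\hat a,\hat f_I)$.

**Step 3: plug in.** Exchange the folds and average the two results to obtain $(\hat\alpha,\hat f)$. Set
$$
\hat\tau_n=\langle\hat T(\hat\alpha),\hat f\rangle,\qquad \hat T(\alpha)=\frac1n\sum_{i=1}^nt(Z_i;\alpha,\cdot).
$$
The pair $(\hat\alpha,\hat f)$ does not depend on $t$.

To define the variance estimator, let $\mathbb H=\mathbb R^{d_W}\times\{h\in H^m:\int h\,dU=0\}$. For each fold $I$ put
$$
\tilde\phi=\tilde Q^{-1/2}(\tilde D,\kappa_{\tilde\alpha}^\circ),\qquad
\Sigma=\sum_{i\in I}\sum_y(\tilde\phi\otimes\tilde\phi)(y,Z_i),\qquad
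\tilde c=\Big(\int\partial_\alpha\hat T(\tilde\alpha)\,d\tilde F,\ \hat T(\tilde\alpha)^\circ\Big),
$$
and $\hat g=N\tilde Q^{-1/2}\langle\tilde\phi,(\Sigma+\mathrm{Id})^{-1}\tilde c\rangle$. Using for each observation the objects attached to its fold, set
$$
\hat V_n=\frac1n\sum_{i=1}^n\bigg[\sum_y(\tilde P\hat g^2)(y,Z_i)-\Big(\sum_y(\tilde P\hat g)(y,Z_i)\Big)^2+\Big(\int t(Z_i;\tilde\alpha,b)\tilde F(db)-\hat\tau_n\Big)^2\bigg].
$$

**Remark 3.1.** Step 2 does not impose non-negativity, and in Case A it must not. If $F$ is a point mass at $b_0$ and $t=|b-b_0|^2$, any plug-in based on a probability measure has non-negative error. Its studentized error cannot be asymptotically standard normal.

## 4 Theoretical results

Throughout, $\alpha_0$ and $G$ are fixed, and uniformity refers to $F$.

### 4.1 Consistency and convergence rate for the pilot

**Lemma 4.1.** *Let Assumptions 2.1 and 2.2 hold. If the $n$th sample is drawn under $F_n\in\mathcal F$ and $F_n\to F_0$ weakly, then $\tilde\alpha-\alpha_0=O_p(n^{-1/2})$ and $\tilde F\to F_0$ weakly in probability.*

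Any other pilot with values in $\mathcal A\times\mathcal F$ and these two properties may replace Step 1.

### 4.2 Asymptotic normality for the plug-in estimator

**Assumption 4.1.** For almost every $z$, the map $\alpha\mapsto t(z;\alpha,\cdot)\in H^m$ is twice continuously differentiable on a fixed ball around $\alpha_0$. The supremum over that ball of $\|t\|^2+\|\partial_\alpha t\|^2+\|\partial^2_\alpha t\|$ is $G$-integrable.

In Case B this follows from Assumptions 4.6 and 4.7 of Rafi (2024). Put $\dot T=\mathbb E\,\partial_\alpha t(Z;\alpha_0,\cdot)$.

**Definition 4.1.** $T$ is *representable* if there is a function $g$ with $\nu[g^2R_{\alpha_0}]<\infty$ such that
$$
T(b)=\mathcal Kg(b):=\nu[g\,\kappa(\cdot;\alpha_0,b)]\quad\text{for almost every }b\in\mathcal B. \tag{3}
$$

For representable $T$, let $g_F$ minimize $\nu[g^2Q_{\alpha_0,F}]$ subject to $\nu[gD_{\alpha_0,F}]=\int\dot T\,dF$ and $\nu[g\kappa^\circ_{\alpha_0}]=T^\circ$. It exists by Lemma C.1. Define
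$$
\psi_F=g_F(Y,Z)-\mathbb E_F[g_F(Y,Z)\mid Z]+\int t(Z;\alpha_0,b)F(db)-\tau(F),\qquad V(F)=\mathbb E_F\psi_F^2<\infty .
$$

**Theorem 4.1 (Asymptotic normality).** *In Case A or Case B, let Assumptions 2.1, 2.2 and 4.1 hold, and let $T$ be representable.*

*(i) For every $F\in\mathcal F$,*
$$\sqrt n\,(\hat\tau_n-\tau(F))=n^{-1/2}\sum_{i=1}^n\psi_F(Y_i,Z_i)+o_p(1)\qquad\text{and}\qquad \hat V_n\to_pV(F).$$

*(ii) If $V>0$ on $\mathcal F$, which holds whenever $T$ is not almost everywhere constant, then, with $\Phi$ the standard normal distribution function,*
$$
\sup_{F\in\mathcal F}\ \sup_{u\in\mathbb R}\bigg|\Pr\nolimits_F\bigg(\frac{\sqrt n\,(\hat\tau_n-\tau(F))}{\hat V_n^{1/2}}\le u\bigg)-\Phi(u)\bigg|\to0.
$$

*(iii) In Case B, if $U/M\le F\le MU$, then $\psi_F$ is the efficient influence function in the model with $\alpha$, $F$ and $G$ unrestricted.*

### 4.3 Sufficient conditions for identification and representability

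**Assumption 4.2.** $W_j=(S_j,\bar W_j)$, where $S_j$ is a scalar whose coefficient in $\alpha_0$ is non-zero. As measures,
$$
G(ds,d\bar w,dx)\ge e^{-\Psi(|s|+|x|)}\,ds\,\bar G(d\bar w)\,dx .
$$
Here $\bar G$ is a compactly supported distribution for which $\sum_j\int\bar w_j\bar w_j'\,d\bar G$ is non-singular. The function $\Psi:[0,\infty)\to[1,\infty)$ is non-decreasing, and
$$
\int_1^\infty\frac{\log\Psi(r)}{r^2}\,dr<\infty. \tag{4}
$$

The covariates $\bar W$ may be discrete or absent. The covariate density need not be known or smooth. Condition (4) holds when $\Psi$ grows like $r^p$, like $\exp(r^\gamma)$ with $\gamma<1$, or like $\exp(r/\log^2r)$. It fails for $\exp(r/\log r)$.

A function is *Gevrey of order $\sigma$* if its derivatives of order $k$ are locally bounded by $C^{k+1}(k!)^\sigma$.

**Theorem 4.2 (Main theorem).** *In Case A or Case B, Assumptions 2.1 and 4.2 imply Assumption 2.2, and they imply that every analytic $T$ is representable. Hence the conclusions of Theorem 4.1 hold for every averaging functional that satisfies Assumption 4.1 and has analytic $T$.*

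*If in addition $\Psi(r)\le C(1+r^p)$ with $p\ge1$, "analytic" may be weakened to "Gevrey of order $\sigma<1+1/p$ near $\mathcal B$".*

### 4.4 Necessity of the conditions

Fix any integer $k_0\ge0$ and any $\epsilon_0\in(0,1/2]$. Let $\mathcal D$ be the set of densities $f$ with respect to $U$ such that $\|f-1\|_{C^{k_0}(\mathcal B)}<\epsilon_0$. For large $k_0$ and small $\epsilon_0$, this set lies inside the parameter space of Rafi (2024).

Call $\tau$ *root-n estimable* if some sequence of estimators, which may use $\alpha_0$ and $G$, has error $O_p(n^{-1/2})$ at each $f\in\mathcal D$. Neither regularity nor uniformity is required.

**Theorem 4.3.** *If $T\in L^2(U)$ and $\tau$ is root-n estimable, then $T$ is representable with $m=0$.*

So in Case B, under Assumptions 2.1, 2.2 and 4.1, Theorem 4.1 covers every functional that any method can estimate at the parametric rate.

**Theorem 4.4.** *Suppose $\mathbb E\exp(4|\alpha_0||W|+4\mathcal M_{\mathcal B}|X|)<\infty$, where $\mathcal M_{\mathcal B}=\max_{b\in\mathcal B}|b|$. Let $T\in L^2(U)$, and let $\tau$ be root-n estimable.*

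*(i) If (1) fails and $T$ is real-analytic on a convex open set $O\supset\mathcal B$, then $T$ is bounded on $O$.*

*(ii) If (1) fails or $\alpha_0=0$, then $T$ is neither a non-constant polynomial nor a ratio $b_k/b_l$ as in Example 2.1.*

*(iii) If $\Pr(|X|>r)\le Ce^{-cr^p}$ for some $c,p>0$, then $T$ agrees almost everywhere with a Gevrey function of order $1+1/p$.*

The moment condition follows from Assumption 4.2 of Rafi (2024). His simulations use bounded covariates, so the mean RC and mean willingness to pay are not root-n estimable in that design. With non-degenerate Gaussian covariates and $\alpha_0\ne0$, Gevrey order below $3/2$ is sufficient and Gevrey order $3/2$ is necessary.

**Corollary 4.1.** *Let Assumption 2.1 hold. Suppose $Z$ has a Lebesgue density lying between two positive multiples of $e^{-\Psi(\|z\|_2)}$, where $\Psi\ge1$ is finite and non-decreasing and $\Psi(r)/r\to\infty$. In either case A or B, the following are equivalent.*

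*(a) $\alpha_0\ne0$ and (4) holds.*

*(b) The conclusions of Theorem 4.1 hold for every functional that satisfies Assumption 4.1 and has analytic $T$.*

*(c) $\mathbb E[\beta_1]$ is root-n estimable.*

## 5 Conclusion

Whether smooth averages of compactly supported random coefficients admit parametric-rate inference depends on the tails of the covariates. Under Assumption 4.2 they do, with no smoothness of the RC distribution. Under the exponential moment bound, mean coefficients do not once (1) fails.

The positive results concern the ridge estimator of Section 3, not the sieve likelihood estimator. They are asymptotic, and the proof of Theorem 4.2 gives no practically useful bound on the variance, which may be large. Optimal rates for functionals that are not representable are not studied here.

# Appendix

Unnumbered constants may change from line to line.

## A Bounds on the logit kernel

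**Lemma A.1.** *(i) For real $(\alpha,b)$ and complex increments satisfying $|w||\delta_\alpha|+|x||\delta_b|\le1$,*
$$|\kappa(y,z;\alpha+\delta_\alpha,b+\delta_b)|\le14\,\kappa(y,z;\alpha,b).$$
*The $k$th derivative of $\kappa$ in $b$ along a unit vector is at most $14\,k!\,|x|^k\kappa$ in absolute value.*

*(ii) $R_\alpha\le14R_{\alpha'}$ whenever $|w||\alpha-\alpha'|\le1$.*

*(iii) Uniformly in $\alpha$ and $F\in\mathcal F$, and for $i=0,1$,*
$$P_{\alpha,F}\le Q_{\alpha,F}\le CR_\alpha,\qquad |D_{\alpha,F}|^2\le C|w|^2R_\alpha,\qquad \|\partial_\alpha^i\kappa_\alpha\|^2\le C|w|^{2i}R_\alpha.$$

*Proof.* Each utility moves by a complex number of modulus at most one. The modulus of the numerator grows by a factor of at most $e$. The real part of the denominator is at least $e^{-1}\cos1$ times its former value. Since $e^2/\cos1<14$, Cauchy's estimates give (i), and (ii) follows.

Averaging the bound in (i) over the points of $\mathcal B$ within $1/(1+|x|)$ of $b$ gives $\sup_{b\in\mathcal B}\kappa\le C(1+|x|)^dP_{\alpha,U}$. This proves the first bound of (iii) in Case A, and in Case B it is immediate. Cauchy's estimates bound a derivative of order $i$ in $\alpha$ and $k$ in $b$ by $C|w|^i|x|^k\kappa$. The other two bounds follow from this and $\kappa\le1$. ∎

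## B Proof of Lemma 4.1

For an array $q$ on a fold, write $\nu_N[q]=N^{-1}\sum_{i,y}q_{iy}$ and $\|q\|_N^2=\nu_N[q^2]$. Functions are evaluated at $(y,Z_i)$. Let $\mathcal T$ be the space of functions $h$ with $\nu[e^{|w|+|x|}h^2]<\infty$. Let $\mathcal T_0$ be the subspace on which $\mathcal Kh=0$ throughout $\mathcal B$. By orthogonal projection in $\|\cdot\|_\circ$, Assumption 2.2(iii) gives
$$
\text{for each }a\ne0\text{ and }F\in\mathcal F,\text{ some }h\in\mathcal T_0\text{ has }\nu[h\,a'D_{\alpha_0,F}]>0. \tag{5}
$$

*Separation.* There are $c>0$ and finitely many $h_l\in\mathcal T$ such that
$$
\max_l\nu[h_l(P_{\alpha,F}-P_{\alpha_0,F'})]\ge c|\alpha-\alpha_0|\qquad(\alpha\in\mathcal A;\ F,F'\in\mathcal F). \tag{6}
$$
To see this, note that $\nu[h\,a'D_{\alpha,F}]$ is continuous in $(a,\alpha,F)$. By (5) and compactness of $\{|a|=1\}\times\mathcal F$, there are $\epsilon,c>0$ and a finite subset of $\mathcal T_0$ with the following property. For each $(a,F)$, some member satisfies $\nu[h\,a'D_{\alpha,F}]\ge c$ for all $|\alpha-\alpha_0|\le\epsilon$. Integrating along a segment gives (6) for such $\alpha$. On the compact set where $|\alpha-\alpha_0|\ge\epsilon$, use the functions $h=e^{-|w|-|x|}(P_{\alpha,F}-P_{\alpha_0,F'})$, Assumption 2.2(ii) and a finite subcover.

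The functions $\sum_yh_l\kappa(y,z;\alpha,b)$ are square-integrable and Lipschitz in $(\alpha,b)$, with a square-integrable Lipschitz constant. They therefore form a Donsker class (van der Vaart 1998, Example 19.7). So $\nu$ may be replaced by $\nu_N$ in (6) with a uniform error $O_p(N^{-1/2})$. By Cauchy–Schwarz, with probability tending to one,
$$
\operatorname{dist}(\mathcal C_\alpha,\mathcal C_{\alpha_0})\ge c\sqrt N|\alpha-\alpha_0|-\eta_N\quad\text{for all }\alpha\in\mathcal A,
$$
where $\eta_N=O_p(1)$ depends only on the covariates. Let $\alpha_*$ be a grid point within $N^{-1/2}$ of $\alpha_0$. Since $|D_{\alpha,F}|\le2|w|$, we may enlarge $\eta_N$ so that it also bounds the Hausdorff distance between $\mathcal C_{\alpha_*}$ and $\mathcal C_{\alpha_0}$.

*The tournament.* Condition on covariates for which these bounds hold with $\eta_N\le K$. Let $\alpha$ be a grid point with $\sqrt N|\alpha-\alpha_*|\in[k,k+1)$. Its closest pair $p\in\mathcal C_{\alpha_*}$, $p'\in\mathcal C_\alpha$ satisfies $\delta=|p'-p|\ge c(k-1)-2K$. For large $k$, put $v=(p'-p)/\delta$.

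By convexity, $v\cdot(q-p)\le0$ for all $q\in\mathcal C_{\alpha_*}$, so $v\cdot(\mathbb E\mathbf Y-p)\le K$. If $\alpha$ beats $\alpha_*$, it follows that $v\cdot(\mathbf Y-\mathbb E\mathbf Y)\ge\delta/2-K$. By Hoeffding's inequality this has probability at most $\exp\{-(\delta/2-K)^2/2\}$. There are at most $Ck^{d_W}$ such grid points, so summing over large $k$ gives $\Delta(\alpha_*)=O_p(N^{-1/2})$. Of any two grid points, one beats the other. Hence
$$|\tilde\alpha-\alpha_*|\le\max\{\Delta(\tilde\alpha),\Delta(\alpha_*)\}=\Delta(\alpha_*).$$

*Consistency of $\tilde F$.* The summands of the least squares criterion are bounded and continuous on the compact set $\mathcal A\times\mathcal F$. Their modulus of continuity is bounded by a function of $Z$ alone, so a uniform law of large numbers holds along $F_n$. Comparing $\tilde F$ with $F_n$ gives $\nu[(\tilde P-P_{\alpha_0,F_n})^2]\to_p0$. Compactness and Assumption 2.2(i) then give $\tilde F\to F_0$ in probability. ∎

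## C Asymptotic normality

Let the data be drawn under $F_n\in\mathcal F$ with $F_n\to F_0$ weakly. Write $P_n=P_{\alpha_0,F_n}$, and let a subscript $0$ denote evaluation at $(\alpha_0,F_0)$. Fix a fold, with the pilot taken from the other fold.

Since $\mathbb E|W|^2<\infty$, we have $\max_i|W_i||\tilde\alpha-\alpha_0|\le1$ with probability tending to one. I work on this event. By Lemma A.1, $\tilde Q$ and $Q_0$ are then comparable at the sample points, and $P_n\le C\tilde Q$ there.

The following fact is used repeatedly. Let $q_{\alpha,F}(y,z)$ be continuous in $(\alpha,F)$. Suppose it has a $\nu$-integrable envelope over $F\in\mathcal F$ and those $\alpha$ near $\alpha_0$ with $|w||\alpha-\alpha_0|\le1$. Then
$$
\nu_N\big[\sup\|q_{\alpha,F}-q_{\alpha_0,F_0}\|\big]\to_p0, \tag{7}
$$
where the supremum is over $|\alpha-\alpha_0|\le|\tilde\alpha-\alpha_0|$ and $F\in\{\tilde F,F_n\}$. To prove it, enlarge the supremum to a fixed neighborhood of $(\alpha_0,F_0)$, keeping the restriction $|w||\alpha-\alpha_0|\le1$. Apply the law of large numbers, and shrink the neighborhood using dominated convergence.

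### C.1 Lemmas required for Theorem 4.1

Put $\phi_0=Q_0^{-1/2}(D_0,\kappa_{\alpha_0}^\circ)$, so that $\|\phi_0\|\le C(1+|w|)$. By (7), $\nu_N[\|\tilde\phi-\phi_0\|^2]\to_p0$. Define the bounded operator $L:L^2(\nu)\to\mathbb H$ by $L\gamma=\nu[\gamma\phi_0]$.

**Lemma C.1.** *The range of $L$ is dense. It contains $(v,0)$ and $(v,T^\circ)$ for every $v\in\mathbb R^{d_W}$ and every representable $T$.*

*Proof.* By (5), $h\mapsto\nu[hD_0]$ maps $\mathcal T_0$ onto $\mathbb R^{d_W}$. Taking $\gamma=hQ_0^{1/2}$ gives every $(v,0)$. Adding $gQ_0^{1/2}$, with $g$ from (3), gives every $(v,T^\circ)$. If $(a,f)$ is orthogonal to the range, then $a=0$, and hence $\langle\kappa_{\alpha_0},f\rangle=0$ a.e. Assumption 2.2(i) gives $f=0$. ∎

For $c\in\mathbb H$ and an array $\gamma$, define
$$
L_N\gamma=\nu_N[\gamma\tilde\phi],\qquad u(c)=(\Sigma+\mathrm{Id})^{-1}c,\qquad \Gamma(c)=N\langle\tilde\phi,u(c)\rangle.
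$$
Then $c-L_N\Gamma(c)=u(c)$. The first-order condition for the minimum below gives
$$
[c]^2:=N\langle c,u(c)\rangle=\|\Gamma(c)\|_N^2+N\|u(c)\|^2=\min_\gamma\big\{\|\gamma\|_N^2+N\|c-L_N\gamma\|^2\big\}. \tag{8}
$$
Thus $[\cdot]$ is a random norm, with $[c]\le\sqrt N\|c\|$ and $[L_N\gamma]\le\|\gamma\|_N$.

Call a random sequence in $\mathbb H$ *minor* if it has the form $(o_p(1),N^{-1/2}\zeta_n)$, where $\zeta_n$ is asymptotically tight in $H^m$.

**Lemma C.2.** *(i) $[c]=o_p(\sqrt N)$ for every $c\in\mathbb H$.*

*(ii) Let $c$ be in the range of $L$, and let $\gamma_c$ be the minimum-norm solution of $L\gamma=c$. If $c_n-c$ is minor, then*
$$\|\Gamma(c_n)-\gamma_c\|_N^2+N\|u(c_n)\|^2\to_p0.$$

*Proof. Step 1.* For $\gamma\in L^2(\nu)$ put $\tilde\gamma=\gamma(\tilde Q/Q_0)^{1/2}$. By (7), $\|\tilde\gamma-\gamma\|_N\to_p0$. Moreover,
$$
L_N\tilde\gamma-L\gamma=\nu_N\big[\gamma Q_0^{-1/2}(\tilde D,\kappa_{\tilde\alpha}^\circ)\big]-L\gamma
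$$
is minor. Its first component is $o_p(1)$ by (7), with envelope $C|\gamma||w|$. By Taylor's formula and (7) with the same envelope, its second component equals
$$
(\nu_N-\nu)\big[\gamma Q_0^{-1/2}\kappa_{\alpha_0}^\circ\big]+(\tilde\alpha-\alpha_0)'\nu\big[\gamma Q_0^{-1/2}\partial_\alpha\kappa_{\alpha_0}^\circ\big]+o_p(N^{-1/2}).
$$
The first term obeys the Hilbert space central limit theorem, because its integrand has norm at most $C|\gamma|$. The second is $O_p(N^{-1/2})$ and lies in a fixed finite-dimensional space.

*Step 2.* Let $B_N$ be the largest value of $[(v,0)]$ over the coordinate vectors $v$. Every minor sequence has $[\cdot]$-norm at most $o_p(1)B_N+O_p(1)$. By Step 1,
$$[L\gamma]\le O_p(1)+o_p(1)B_N\quad\text{for each }\gamma\in L^2(\nu).$$
By Lemma C.1 this applies to the coordinate vectors themselves, so $B_N=O_p(1)$. Hence $[c]=O_p(1)$ for each $c$ in the range of $L$.

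That range is dense and $N^{-1/2}[\cdot]$ is 1-Lipschitz. So $N^{-1/2}[c]\to_p0$ uniformly on compact subsets of $\mathbb H$. This proves (i). It also shows that every minor sequence has $[\cdot]$-norm $o_p(1)$. By (8) and linearity, it suffices to prove (ii) for $c_n=c$.

*Step 3.* Steps 1 and 2 give $[c]\le\|\tilde\gamma_c\|_N+o_p(1)=\nu[\gamma_c^2]^{1/2}+o_p(1)$. For fixed $\vartheta\in\mathbb H$,
$$
\nu_N\big[\Gamma(c)\langle\tilde\phi,\vartheta\rangle\big]=\langle c-u(c),\vartheta\rangle\to_p\langle c,\vartheta\rangle=\nu\big[\gamma_c\langle\phi_0,\vartheta\rangle\big].
$$
Since $\gamma_c$ is orthogonal to the kernel of $L$, it is an $L^2(\nu)$-limit of functions $\langle\phi_0,\vartheta\rangle$. As $\|\Gamma(c)\|_N=O_p(1)$, it follows that $\nu_N[\Gamma(c)\gamma_c]\to_p\nu[\gamma_c^2]$. Therefore
$$
\|\Gamma(c)-\gamma_c\|_N^2+N\|u(c)\|^2=[c]^2-2\nu_N[\Gamma(c)\gamma_c]+\|\gamma_c\|_N^2\le o_p(1).\qquad∎
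$$

Let $\mathcal E=(\tilde\alpha+\hat a-\alpha_0,\ \hat f_I-f_{F_n})$ be the estimation error on the fold. Let $\mathcal G$ be generated by all the covariates and by the choices in the other fold.

**Lemma C.3.** *(i) $\langle c,\mathcal E\rangle\to_p0$ for every $c\in\mathbb H$, and $\|\mathcal E\|=o_p(\sqrt N)$.*

*(ii) If $c_n$ is $\mathcal G$-measurable and as in Lemma C.2(ii), and $g=\gamma_cQ_0^{-1/2}$, then*
$$
\langle c_n,\mathcal E\rangle=\nu_N\big[g\,(\mathbb I\{Y_i=y\}-P_n)\big]+o_p(N^{-1/2}).
$$

*Proof.* Put $\vartheta_n=(\alpha_0-\tilde\alpha,f_{F_n}-1)$, which is bounded, and
$$
e=\tilde Q^{-1/2}(\mathbb I\{Y_i=y\}-P_n),\qquad
\rho=\tilde Q^{-1/2}\{P_n-P_{\tilde\alpha,F_n}-(\alpha_0-\tilde\alpha)'\tilde D\}.
$$
Problem (2) is a ridge regression of $\langle\tilde\phi,\vartheta_n\rangle+e+\rho$ on $\tilde\phi$, with parameter $(a,f-1)$. Hence
$$
\mathcal E=(\Sigma+\mathrm{Id})^{-1}\{NL_N(e+\rho)-\vartheta_n\},\qquad
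\langle c,\mathcal E\rangle=\nu_N[\Gamma(c)(e+\rho)]-\langle u(c),\vartheta_n\rangle. \tag{9}
$$
The mean value theorem and (7), applied to $|D_{\alpha,F}-D_0|^2/Q_0$, give $\sqrt N\|\rho\|_N\to_p0$. For $\mathcal G$-measurable $\gamma$, the variable $\sqrt N\nu_N[\gamma e]$ has conditional mean zero and conditional variance at most $C\|\gamma\|_N^2$. So $\langle c,\mathcal E\rangle=O_p(N^{-1/2}[c])=o_p(1)$. For (ii), the same bounds and Lemma C.2(ii) let us drop $\rho$ and $u(c_n)$ from (9) and replace $\Gamma(c_n)$ by $\tilde\gamma_c$.

It remains to bound $\|\mathcal E\|$. The terms in $\rho$ and $\vartheta_n$ contribute at most $\sqrt N\|\rho\|_N+\|\vartheta_n\|$. Let $\lambda_j$ be the eigenvalues of $\Sigma$. For any orthogonal projection $\Pi$ of finite rank $k$, the term in $e$ has conditional second moment at most
$$
C\sum_j\frac{\lambda_j}{(1+\lambda_j)^2}\le C\sum_j\min(1,\lambda_j)\le Ck+CN\nu_N\big[\|(\mathrm{Id}-\Pi)\tilde\phi\|^2\big].
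$$
The last average converges in probability to $\nu[\|(\mathrm{Id}-\Pi)\phi_0\|^2]$, which is arbitrarily small for suitable $\Pi$. ∎

### C.2 Proof of Theorem 4.1

Apply Lemma C.3 to both folds. With $c=(v,0)$ it gives $\hat\alpha-\alpha_0=O_p(n^{-1/2})$. It also gives $\|\hat f\|=o_p(\sqrt n)$ and $\langle\dot T,\hat f\rangle\to_p\int\dot T\,dF_0$. By Assumption 4.1,
$$
\hat T(\hat\alpha)=\hat T(\alpha_0)+(\hat\alpha-\alpha_0)'\dot T+O_p(1/n)\quad\text{in }H^m. \tag{10}
$$
Put $c_n=(\int\dot T\,dF_0,\hat T(\alpha_0)^\circ)$ and $c=(\int\dot T\,dF_0,T^\circ)$. Then
$$
\hat\tau_n-\tau(F_n)=\int\{\hat T(\alpha_0)-T\}\,dF_n+\big\langle c_n,(\hat\alpha-\alpha_0,\hat f-f_{F_n})\big\rangle+o_p(n^{-1/2}).
$$
Here $c$ is in the range of $L$, the difference $c_n-c$ is minor by the central limit theorem, and $\gamma_cQ_0^{-1/2}=g_{F_0}$. By Lemma C.3(ii), $\hat\tau_n-\tau(F_n)$ is, up to $o_p(n^{-1/2})$, the sample mean of
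$$
g_{F_0}(Y,Z)-\mathbb E_{F_n}[g_{F_0}(Y,Z)\mid Z]+\int t(Z;\alpha_0,b)F_n(db)-\tau(F_n).
$$
These variables are centered. They are uniformly square-integrable, because $P_n\le CQ_0$ and $|\int t\,dF_n|\le C\|t\|$. Their variances tend to $V(F_0)$ by dominated convergence. Lindeberg's theorem gives the limit $\mathcal N(0,V(F_0))$.

For the variance estimator, (10) at $\tilde\alpha$ and (7) show that $\tilde c-c$ is minor. By Lemma C.2(ii),
$$\nu_N[\tilde Q(\hat g-g_{F_0})^2]=\|\Gamma(\tilde c)-\tilde\gamma_c\|_N^2\to_p0.$$
Since $\tilde P\le\tilde Q$, we may replace $\hat g$ by $g_{F_0}$ in $\hat V_n$. Then (7) and the law of large numbers give $\hat V_n\to_pV(F_0)$.

Constant sequences $F_n$ give (i). Every sequence in $\mathcal F$ has a weakly convergent subsequence, so Slutsky's and Pólya's theorems give the display in (ii). The two parts of $\psi_F$ are uncorrelated. So if $V(F)=0$, then $g_F(y,Z)$ almost surely does not depend on $y$. Since $\sum_y\kappa^\circ_{\alpha_0}=0$, this forces $T^\circ=0$.

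In (iii), $Q_0=P_0$. Hence $g_F$ is a mean-square limit of functions $(a'D_0+\int\kappa h\,dU)/P_0$, with $h$ bounded and $\int h\,dU=0$. These are the scores of the submodels $(\alpha_0+\epsilon a,\ F+\epsilon hU)$. The equation $L\gamma_c=c$ says that the covariance of $g_F$ with such a score is the derivative of $\tau$, and this extends to all mean-zero $h\in L^2(U)$. The remaining part of $\psi_F$ is a centered function of $Z$ and is the gradient of $\tau$ with respect to $G$. Thus $\psi_F$ is a gradient lying in the closed tangent space, so it is the efficient influence function (van der Vaart 1998, Section 25.3). ∎

## D Proof of Theorem 4.2

The proof bounds the Fourier transform of a signed measure by its choice probabilities. Frequency $\lambda$ is recovered from covariates of size $r$ at a cost of about $\exp\{\pi\lambda/r+\Psi(r)\}$. Condition (4) makes the optimized cost small enough to allow compactly supported cutoffs.

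### D.1 Definitions and lemmas

Let $\mathcal B_\delta\subset\mathbb C^d$ be the product of the rectangles $[\underline\beta_l-\delta,\overline\beta_l+\delta]+i[-\delta,\delta]$. For a finite signed measure $\mu$ on $\mathcal B$, write $P_\mu=P_{\alpha_0,\mu}$. It depends on $w$ only through $v_j=w_j'\alpha_0$.

For fixed $\bar w$, change variables from $s$ to $v$. Assumption 4.2 and Cauchy–Schwarz then give a constant $C_1\ge1$ such that, for all $r\ge1$,
$$
\int_{|v|,|x|\le r}|P_\mu(1,v,x)|\,dv\,dx\le e^{\Psi_1(r)}\|P_\mu\|_\circ,\qquad \Psi_1(r)=\Psi(C_1r)+C_1r. \tag{11}
$$
Set $C_2=2\max_{\mathcal B_1}|b|+\log J+2$ and $K=\max\{2C_2,\ \pi+J(d+1)\}$, and define
$$
\Omega(\lambda)=\inf_{r\ge1}\{K\lambda/r+\Psi_1(Kr)\},\qquad\lambda\ge0.
$$
This function is positive, non-decreasing and concave, and hence subadditive. Also $\Omega(\lambda)\ge\sqrt\lambda$ and $\Omega(\lambda)=o(\lambda)$.

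For $\lambda\ge\lambda_0=\Psi_1(K)^2$, let $r(\lambda)=\sup\{r\ge1:\Psi_1(Kr)\le\sqrt\lambda\}$. Then $\Omega(\lambda)\le K\lambda/r(\lambda)+\sqrt\lambda$. By Fubini's theorem and (4),
$$
\int_{\lambda_0}^\infty\frac{d\lambda}{\lambda\,r(\lambda)}=\int_{\lambda_0}^\infty\frac{d\lambda}\lambda\int_{r(\lambda)}^\infty\frac{dr}{r^2}\le\int_1^\infty\frac{2\log\Psi_1(Kr)}{r^2}\,dr<\infty.
$$
Therefore
$$
\int_1^\infty\Omega(\lambda)\lambda^{-2}\,d\lambda<\infty. \tag{12}
$$

Let $\|h\|_\Omega$ be the infimum of $\int e^{\Omega(|\omega|)}|\varrho|(d\omega)$ over complex measures $\varrho$ such that $h(b)=\int e^{i\omega'b}\varrho(d\omega)$ on $\mathcal B$. Put $\hat\mu(\omega)=\int e^{i\omega'b}\mu(db)$ and $\|\mu\|_*=\sup_\omega e^{-\Omega(|\omega|)}|\hat\mu(\omega)|$, which is finite. By subadditivity,
$$
\Big|\int h\,d\mu\Big|\le\|h\|_\Omega\|\mu\|_*,\qquad
\Big|\int e^{i\omega'b}h\,d\mu\Big|\le e^{\Omega(|\omega|)}\|h\|_\Omega\|\mu\|_*. \tag{13}
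$$

The next lemma is a standard property of weights satisfying (12). A proof is included for completeness.

**Lemma D.1.** *If $h$ is holomorphic near $\mathcal B_\delta$, then $\|h\|_\Omega\le C_\delta\sup_{\mathcal B_\delta}|h|$.*

*Proof.* I use the construction of Ingham (1934). For each $j\ge j_0$, take $n_j=\lceil2\Omega(2^{j+1})\rceil$ independent variables uniform on $[-e2^{-j},e2^{-j}]$. Let $\eta$ be the law of the sum of all of them. By (12), $\eta$ is supported in $[-\delta/2,\delta/2]$ when $j_0$ is large. For $2^j\le|\lambda|\le2^{j+1}$ with $j\ge j_0$, we have $|\hat\eta(\lambda)|\le e^{-n_j}\le e^{-2\Omega(|\lambda|)}$. Hence $\int|\hat\eta(\lambda)|e^{\Omega(|\lambda|)}d\lambda<\infty$.

Apply Cauchy's formula in each coordinate. By subadditivity of $\Omega$, it suffices to bound the one-dimensional norm of $b\mapsto1/(\zeta-b)$, uniformly for $\zeta$ on the boundary of one rectangle.

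On the top side, $1/(\zeta-b)=-i\int_0^\infty e^{i\lambda(\zeta-b)}d\lambda$. Its norm is at most $\int_0^\infty e^{\Omega(\lambda)-\delta\lambda}d\lambda<\infty$.

On the right side, $1/(\zeta-b)=\int_0^\infty e^{-s\zeta}e^{sb}ds$. Let $k_s(u)=e^{su}\mathbb I\{\underline\beta-\delta/2\le u\le\overline\beta+\delta/2\}$. On $[\underline\beta,\overline\beta]$,
$$e^{sb}=\frac{(k_s*\eta)(b)}{\int e^{-su}\eta(du)},$$
and the denominator is at least one because $\eta$ is symmetric. Fourier inversion gives $\|e^{sb}\|_\Omega\le Ce^{s(\overline\beta+\delta/2)}$. This is integrable against $|e^{-s\zeta}|=e^{-s(\overline\beta+\delta)}$. The other two sides are symmetric. ∎

**Lemma D.2.** *There is a constant $C$ such that $\|\mu\|_*\le C\|P_\mu\|_\circ$ for every finite signed measure $\mu$ on $\mathcal B$.*

*Proof.* Let $\Lambda(s)=1/(1+e^{-s})$. Then
$$
\kappa(1,z;\alpha_0,b)=\Lambda(v_1+\theta(b)),\qquad \theta(b)=x_1'b-\log\Big(1+\sum_{j\ge2}e^{v_j+x_j'b}\Big).
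$$
The logistic characteristic function is $\varphi(\xi)=\pi\xi/\sinh(\pi\xi)$, and $\varphi(\xi)\ge e^{-\pi|\xi|}$.

Fix $\omega$. Choose $r\ge1$ so that, with $\xi=|\omega|/r$,
$$
K\xi+\Psi_1(Kr)\le\Omega(|\omega|)+1. \tag{14}
$$
Choose $x_*$ with $|x_*|=r$ and $\xi x_*=\omega$. Let $\epsilon\le1/e$ be small, to be fixed at the end. Let $E$ be the set of $(x_1,(v_j,x_j)_{j\ge2})$ for which $|x_1-x_*|$ and all $|v_j|,|x_j|$ with $j\ge2$ are at most $\epsilon/(1+\xi)$. Its volume is a constant times $\{\epsilon/(1+\xi)\}^{J(d+1)-1}$. In what follows, $C$ does not depend on $\epsilon$, $\omega$ or $\mu$.

At each point of $E$, the function $\theta$ is holomorphic near $\mathcal B_1$. On $\mathcal B_1$ it satisfies $|\theta|\le C_2r$ and $|\theta(b)-x_*'b+\log J|\le C\epsilon/(1+\xi)$. Hence
$$
e^{i\xi\theta(b)}=J^{-i\xi}e^{i\omega'b}\{1+h_1(b)\},\qquad\sup_{\mathcal B_1}|h_1|\le C\epsilon. \tag{15}
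$$

Put $\bar v=C_2r+\log(1/\epsilon)$. Let $\chi$ be the piecewise linear function equal to one on $[-\bar v,\bar v]$ and to zero outside $[-\bar v-1,\bar v+1]$. For $b\in\mathcal B$, integration by parts gives
$$
\varphi(\xi)e^{i\xi\theta(b)}=\int e^{-i\xi v}\Lambda'(v+\theta(b))\,dv
=-\int\big(\chi(v)e^{-i\xi v}\big)'\Lambda(v+\theta(b))\,dv+h_2(b), \tag{16}
$$
where $h_2(b)=\int(1-\chi(v))e^{-i\xi v}\Lambda'(v+\theta(b))\,dv$. On $\{|\operatorname{Re}s|\ge1\}$, the function $\Lambda'$ is holomorphic and bounded by $Ce^{-|\operatorname{Re}s|}$. By the choice of $\bar v$, the function $h_2$ is therefore holomorphic near $\mathcal B_1$, with $\sup_{\mathcal B_1}|h_2|\le C\epsilon$.

Substitute (15) into (16), integrate against $\mu$, and divide by $\varphi(\xi)$. By (14), $1/\varphi(\xi)\le e^{\pi\xi}\le e^{\Omega(|\omega|)+1}$. Lemma D.1 and (13) then give
$$
|\hat\mu(\omega)|\le(1+\xi)e^{\pi\xi}\int_{|v_1|\le\bar v+1}|P_\mu(1,v,x)|\,dv_1+C\epsilon\,e^{\Omega(|\omega|)}\|\mu\|_*.
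$$
Average over $E$ and apply (11) at radius $\bar v+1$. By monotonicity,
$$\Psi_1(\bar v+1)\le\Psi_1(Kr)+\Psi_1(2+2\log(1/\epsilon)).$$
So, by (14) and the choice of $K$, the averaged first term is at most
$$
C_\epsilon(1+\xi)^{J(d+1)}e^{\pi\xi+\Psi_1(Kr)}\|P_\mu\|_\circ\le C_\epsilon\,e^{\Omega(|\omega|)+1}\|P_\mu\|_\circ .
$$
Divide by $e^{\Omega(|\omega|)}$ and take the supremum over $\omega$. This gives
$$\|\mu\|_*\le eC_\epsilon\|P_\mu\|_\circ+C\epsilon\|\mu\|_*.$$
Choose $\epsilon$ with $C\epsilon\le1/2$, and absorb the last term into the left side. ∎

### D.2 Completion of the proof

*Representability.* Suppose $\|T\|_\Omega<\infty$. By (13) and Lemma D.2, $P_\mu\mapsto\int T\,d\mu$ is a well-defined linear functional that is bounded in $\|\cdot\|_\circ$. The Riesz theorem gives $g\in\mathcal T$ with $\int T\,d\mu=\nu[gP_\mu]$. Taking $\mu$ to be a point mass gives (3). Also $\nu[g^2R_{\alpha_0}]<\infty$, because $R_{\alpha_0}\le Ce^{|x|}$.

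An analytic $T$ has $\|T\|_\Omega<\infty$ by Lemma D.1. If $\Psi(r)\le C(1+r^p)$, then $\Omega(\lambda)\le C(1+\lambda^{p/(p+1)})$. Let $T$ be Gevrey of order $\sigma\in(1,1+1/p)$. Its product with a Gevrey cutoff equal to one on $\mathcal B$ has Fourier transform $O(e^{-c|\omega|^{1/\sigma}})$ (Rodino 1993, Sections 1.4 and 1.6). Since $1/\sigma>p/(p+1)$, again $\|T\|_\Omega<\infty$.

*Assumption 2.2(i).* Every polynomial equals $\nu[g\kappa_{\alpha_0}]$ for some $g\in\mathcal T$, as a Bochner integral in $H^m$. So $f$ is orthogonal to all polynomials, and these are dense in $H^m$.

*Assumption 2.2(ii).* As in Fox et al. (2012), evaluate at $x=0$. The support of $G$ contains every $(s,\bar w,0)$ with $\bar w$ in the support of $\bar G$. By continuity, the two choice probabilities agree at these points, where both are plain logits. So $w_j'(\alpha-\alpha_0)=0$ for all $j$. These vectors $w_j$ span $\mathbb R^{d_W}$, so $\alpha=\alpha_0$.

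*Assumption 2.2(iii).* Suppose $P_{\mu_k}\to a'D_{\alpha_0,F}$ in $\|\cdot\|_\circ$. By Lemma D.2, $\|\mu_k\|_*$ is bounded. For $z$ in a bounded set, $\nabla_z\kappa(y,z;\alpha_0,\cdot)$ is holomorphic and bounded on a common $\mathcal B_\delta$. By Lemma D.1 and (13), the functions $P_{\mu_k}$ are equi-Lipschitz on bounded sets. They therefore converge to $a'D_{\alpha_0,F}$ at every point of the support of $G$.

At $x=0$ this reads $\mu_k(\mathcal B)\kappa\to a'\partial_\alpha\kappa$. Summing over $y$ gives $\mu_k(\mathcal B)\to0$. Thus $a'\partial_\alpha\log\kappa=0$ for every $y$. Subtracting the equation for $y=0$ gives $a'w_j=0$ for all $j$, so $a=0$. ∎

## E Proofs of the necessity results

### E.1 Proof of Theorem 4.3

Let $\check\tau_n$ be the estimator. Let $E_k$ be the set of $f\in\mathcal D$ such that
$$\Pr\nolimits_f(\sqrt n|\check\tau_n-\tau(f)|>k)\le1/4\quad\text{for all }n\ge k.$$
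For fixed $n$, the law of the sample is continuous in $f$ in total variation, and $\tau$ is continuous. By Fatou's lemma, each $E_k$ is closed in $\mathcal D$ for the $C^{k_0}$ metric. These sets cover $\mathcal D$, which is an open subset of a complete metric space. By Baire's theorem, some $E_k$ has an interior point $f$.

For $h\in C^{k_0}(\mathcal B)$ with $\int h\,dU=0$, put $\varsigma(h)^2=\nu[P_{\alpha_0,hU}^2/P_{\alpha_0,U}]$. Suppose $\varsigma(h)\le1/2$. Since $f\ge1/2$, the $\chi^2$ divergence between the sample laws at $f+h/\sqrt n$ and at $f$ is at most $e^{1/2}-1$. Their total variation distance is therefore below $1/2$.

For large $n$ both densities lie in $E_k$. So with positive probability, $\check\tau_n$ is within $k/\sqrt n$ of both targets. Hence $|\int Th\,dU|\le2k$. By homogeneity, $|\int Th\,dU|\le4k\,\varsigma(h)$ for all mean-zero $h\in C^{k_0}(\mathcal B)$.

The Riesz theorem gives $g$ with $\nu[g^2P_{\alpha_0,U}]<\infty$ and $\int Th\,dU=\int(\mathcal Kg)h\,dU$ for all such $h$. So $T-\mathcal Kg$ is almost everywhere constant. Since $\mathcal K1=1$, adding that constant to $g$ gives (3). ∎

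### E.2 Proof of Theorem 4.4

By Theorem 4.3, $T=\mathcal Kg$ almost everywhere on $\mathcal B$, with $\nu[g^2P_{\alpha_0,U}]<\infty$. We have
$$1/P_{\alpha_0,U}\le(J+1)\exp(2|\alpha_0||w|+2\mathcal M_{\mathcal B}|x|),$$
so $\nu[P_{\alpha_0,U}^{-2}]<\infty$. Two applications of Cauchy–Schwarz give $\nu[|g||x|^k]\le C(\mathbb E|X|^{4k})^{1/4}$ for $k\ge0$. By Lemma A.1(i), $\mathcal Kg$ is bounded and smooth on all of $\mathbb R^d$. Along any unit vector,
$$
|\partial^k\mathcal Kg|\le C\,k!\,\mathfrak m_k^k,\qquad \mathfrak m_k=(\mathbb E|X|^{4k})^{1/(4k)},\quad k\ge1. \tag{17}
$$

*Part (i).* Let $\Psi_X(r)=-\log\Pr(|X|>r)$ and $q(u)=\inf\{r\ge1:\Psi_X(r)\ge u^2\}$. The exponential moment gives $\mathbb E|X|^{8k}\le(Ck)^{8k}$. By Cauchy–Schwarz,
$$
\mathbb E|X|^{4k}\le q(k)^{4k}+(Ck)^{4k}e^{-k^2/2},
$$
so $\mathfrak m_k\le Cq(k)$. If (1) fails, then
$$
\sum_{k\ge1}\frac1{kq(k)}\ge\int_1^\infty\frac{du}u\int_{q(u)}^\infty\frac{dr}{r^2}\ge\frac12\int_1^\infty\frac{\log^+\Psi_X(r)}{r^2}\,dr=\infty.
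$$

I use the Denjoy–Carleman theorem in the following form (Hörmander 1990, Theorem 1.3.8). Let $\ell_k$ be increasing with $\sum1/\ell_k=\infty$. A smooth function on an interval that satisfies $|h^{(k)}|\le C^{k+1}\ell_k^k$ and vanishes to infinite order at one point vanishes identically.

Apply this with $\ell_k=kq(k)$ to $T-\mathcal Kg$, on the segment from an interior point of $\mathcal B$ to any point of $O$. The derivative bounds hold by (17) and the analyticity of $T$. The function vanishes near the starting point. Hence $T=\mathcal Kg$ on $O$, and $T$ is bounded there.

*Part (ii).* If (1) fails, apply (i) with $O=\mathbb R^d$ for a polynomial. For the ratio, take $O$ to be the half-space $\{b_l>0\}$ or $\{b_l<0\}$ that contains $\mathcal B$.

Now let $\alpha_0=0$, and fix $b$ in the interior of $\mathcal B$. With $a_j=\max_lx_l'b-x_j'b\ge0$,
$$\kappa(y,z;0,\zeta b)=e^{-\zeta a_y}\Big/\sum_je^{-\zeta a_j}.$$
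For $\zeta=s(1+i\eta)$ with $s>0$, we have $|e^{-\zeta a_j}-e^{-sa_j}|\le|\eta|$. So $|\kappa|\le2$ on the sector $|\eta|<1/(2J+2)$. Since $\nu[|g|]<\infty$, the map $s\mapsto\mathcal Kg(sb)$ is analytic on $(0,\infty)$. It follows that $T(sb)=\mathcal Kg(sb)$ for all $s>0$.

A non-constant polynomial is unbounded on some such ray, while $\mathcal Kg$ is bounded. For the ratio, letting $s\downarrow0$ gives $T(b)=\mathcal Kg(0)$ for every interior $b$. Both are contradictions.

*Part (iii).* Here $\mathfrak m_k\le Ck^{1/p}$. So (17) and polarization bound all derivatives of $\mathcal Kg$ of order $k$ by $C^{k+1}(k!)^{1+1/p}$. ∎

### E.3 Proof of Corollary 4.1

Suppose (a) holds. Take $S$ to be a covariate with a non-zero coefficient, and take $\bar G$ uniform on the unit ball. Then Assumption 4.2 holds with $\Psi(Cr+1)+C$ in place of $\Psi$, so Theorem 4.2 gives (b).

Since $\mathcal D\subset\mathcal F$, (b) implies (c).

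Finally, all exponential moments of $Z$ are finite, and $\Pr(|X|>r)\le Ce^{-\Psi(r)/2}$. So if (4) fails, then (1) fails. Theorem 4.4(ii) therefore shows that (c) implies (a). ∎
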